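\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\title{\bf A short proof of the interference channel capacity region\\ for randomized fixed-composition codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chang determined the rates at which randomized fixed-composition codes are reliable on a two-user, finite-alphabet, memoryless interference channel, when the error probability is averaged over the code books. We give a short proof of his theorem. The probability of correct decoding is bounded from above and below by the tail of one random variable, a maximum and minimum of three likelihood ratios. The concentration of this variable gives the inner and the outer bound together. The converse consists of one change of measure, one conditional expectation and the Cauchy--Schwarz inequality. It also shows that outside the closed region the ensemble-average error probability tends to one exponentially fast.
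\end{abstract}

\section{Introduction}

Han and Kobayashi~\cite{HK} obtained their inner bound for the interference channel by random coding with a particular decoder. One may ask what a random code achieves with the best decoder. We consider this question for a memoryless channel with two senders $X$ and $Y$, finite alphabets, and one private message per sender. Receiver $X$ observes the output of $W=W_{Z|XY}$, and receiver $Y$ observes that of a second channel $\tilde W_{\tilde Z|XY}$.

Error exponents of randomized fixed-composition codes on this channel are studied in~\cite{EMO,HM}. Chang~\cite{Chang} found their capacity region: a receiver can do no better than to treat the interference as noise or to decode it. His converse covers three rate regions in turn. It extends two lemmas of Dueck and K\"orner~\cite{DK}, builds a decoder for the interfering message, and reduces one region to another by enlarging the interfering code book. Gaussian counterparts appear in~\cite{MK,BET}. The simplest earlier proof we know for discrete channels is that of Bandemer, El Gamal and Kim~\cite{BEK}, written for i.i.d.\ code books. It combines Fano's inequality with a separate lemma, proved in an appendix, that evaluates the limiting output entropy given the desired codeword and the code books. It gives a weak converse, and it extends to general networks, which we do not treat.

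The proof below rests on one observation. Given the code books, the likelihood of the sent message is an average over all $L$ interfering codewords. One of these was transmitted, and it contributes the joint-decoding likelihood divided by $L$. The others are independent of the output, so in expectation they contribute at most the interference-as-noise likelihood, up to a subexponential factor. These two terms correspond to the two parts of the region. With this observation the single-user strong converse argument applies directly. We need no entropy limit, typical set or decoder for the interference, and the same two inequalities serve all rate pairs. The only outside facts used for the main theorem are the probability of a type class and Hoeffding's inequality.

The individual tools are known. The threshold bound goes back to Shannon~\cite{Shannon}, and the change of measure is the one behind the converses of Wolfowitz~\cite{Wolf} and Verd\'u and Han~\cite{VH}. Separating the transmitted codeword and averaging the rest is standard in channel resolvability~\cite{Hayashi,HouKramer} and in one-shot achievability~\cite{YAG}. Our achievability proof is a likelihood-ratio form of the nonunique decoding analysis in~\cite{BEK}. The simplification lies mainly in the converse, where we apply the averaging step to the interfering code book.

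The argument also gives the following.
\begin{itemize}
\item Outside the closed region, the ensemble-average probability of correct decoding vanishes exponentially. This strong converse is not stated in~\cite{Chang} or~\cite{BEK}.
\item The proof covers the ``uniform'' time-sharing codes of~\cite{Chang}, for which the region is stated there with the proof omitted.
\item As in~\cite{Chang}, a positive error exponent is attained in the interior of the region by a decoder that does not know the channel.
\end{itemize}

Section~\ref{sec:setup} defines the ensemble and states the theorem, and Section~\ref{sec:proof} contains the whole proof. Time-sharing is discussed in Section~\ref{sec:ts} and universal decoding in the appendix.

\section{Randomized fixed-composition codes and their capacity region}\label{sec:setup}

Logarithms are to base $2$, and $x,y,z$ denote strings of length $n$.

\subsection{The code ensemble}

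Fix input distributions $P_X$ and $P_Y$. For each $n$, let $\mathcal T_X\subseteq\mathcal X^n$ be a type class whose type uses only letters in the support of $P_X$ and converges to $P_X$ as $n\to\infty$. Choose $\mathcal T_Y$ in the same way.

\begin{definition}[Randomized fixed-composition codes]\label{def:code}
For rates $R_x,R_y\ge0$, put $M=\lceil 2^{nR_x}\rceil$ and $L=\lceil 2^{nR_y}\rceil$. The codewords $x(1),\dots,x(M)$ are uniform on $\mathcal T_X$, the codewords $y(1),\dots,y(L)$ are uniform on $\mathcal T_Y$, and all of them are independent.
\end{definition}

The messages $m_x,m_y$ are uniform, and independent of each other and of the code books. The senders transmit $\bx=x(m_x)$ and $\by=y(m_y)$, and receiver $X$ observes $\bz\sim W^n(\cdot|\bx,\by)$. A decoder forms $\widehat m_x$ from $\bz$ and both code books. A randomized decoder is a mixture of deterministic ones, so we consider only the latter. The error probability
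\[
P_e^n=\Pr(\widehat m_x\ne m_x)
\]
is averaged over the messages, the code books and the channel.

\subsection{Capacity region of the ensemble}

\begin{definition}
A pair $(R_x,R_y)$ is achievable for $X$ if $P_e^n\to0$ for some sequence of decoders. The region $\mathcal R_x(P_X,P_Y)$ is the closure of the set of such pairs.
\end{definition}

Receiver $Y$ is treated by exchanging the senders and replacing $W$ by $\tilde W$.

\subsection{The region for $X$}

Let $(X,Y,Z)\sim P_XP_YW$ and
\begin{equation}\label{eq:C}
C(R_y)=\max\Big\{I(X;Z),\ \min\big\{I(X;Z|Y),\ I(X,Y;Z)-R_y\big\}\Big\}.
\end{equation}

\begin{theorem}\label{thm:main}
For a memoryless channel $W$ with finite alphabets and the codes of Definition~\ref{def:code}:
\begin{enumerate}
\item[(a)] If $R_x<C(R_y)$, then $P_e^n\to0$ exponentially for some sequence of decoders.
\item[(b)] If $R_x>C(R_y)$, then $1-P_e^n\to0$ exponentially, uniformly over decoders. Moreover, there is $\delta>0$ such that $P_e^n>\delta$ for every $n$ and every decoder.
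\item[(c)] $\mathcal R_x(P_X,P_Y)=\{(R_x,R_y):\ 0\le R_x\le C(R_y),\ R_y\ge0\}$.
\end{enumerate}
\end{theorem}

The nonnegative pairs with $R_x<C(R_y)$ form the set
\[
\{R_x<I(X;Z)\}\ \cup\ \{R_x<I(X;Z|Y),\ R_x+R_y<I(X,Y;Z)\},
\]
which is the region displayed in~\cite[Theorem~1]{Chang}. The region is defined there as a closure, as it is here, so part (c) includes the boundary.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Let $p(x,y,z)$ be the i.i.d.\ distribution $(P_XP_YW)^n$. We also write $p$ for its marginals and conditionals, so that $p(x,y)=p(x)p(y)$ and $p(z|x,y)=W^n(z|x,y)$.

A codeword is distributed as $p$ conditioned on its type class. Put $\kappa=1/\big(p(\mathcal T_X)\,p(\mathcal T_Y)\big)\ge1$. Then:
\begin{equation}\label{eq:dom}
\text{the distribution of $x(i)$, of $y(j)$, and of $(x(i),y(j))$ is at most $\kappa p$ pointwise.}
\end{equation}
A type class of type $Q$ has probability at least $(n+1)^{-|\mathcal X|}2^{-nD(Q\|P_X)}$ under $P_X^n$~\cite[Theorem~11.1.4]{CT}, and likewise for $Y$. Hence $\kappa=2^{o(n)}$.

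Define three likelihood ratios and a score that imitates~\eqref{eq:C}:
\[
\alpha(x,z)=\frac{p(z|x)}{p(z)},\qquad
\beta(x,y,z)=\frac{p(z|x,y)}{p(z|y)},\qquad
\gamma(x,y,z)=\frac{p(z|x,y)}{p(z)},
\]
\[
S(x,y,z)=\max\big\{\alpha(x,z),\ \min\{\beta(x,y,z),\ \gamma(x,y,z)/L\}\big\}.
\]
We use these only at the received string, for which $p(\bz)>0$, and we set $\beta=0$ if $p(z|y)=0$. Written without arguments, $\alpha,\beta,\gamma,S$ are the values at $(\bx,\by,\bz)$, which are positive almost surely.

Let $\mathcal F=(m_x,m_y,\bx,\by,\bz)$. Given $\mathcal F$, the codewords that were not sent are still independent and keep their original distributions.

\subsection{Achievability}

The decoder finds a pair $(i,j)$ that maximizes $S(x(i),y(j),\bz)$ and outputs $i$.

\begin{lemma}\label{lem:ach}
For this decoder and every $\tau>0$,
\[
P_e^n\le\Pr(S\le\tau)+3\kappa M/\tau .
\]
\end{lemma}

\begin{proof}
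For $i\ne m_x$,
\[
\max_j S(x(i),y(j),\bz)\le\alpha(x(i),\bz)+\beta(x(i),\by,\bz)+\frac1L\sum_{j\ne m_y}\gamma(x(i),y(j),\bz).
\]
The definitions give
\begin{equation}\label{eq:sums}
\sum_x p(x)\alpha(x,\bz)=\sum_x p(x)\beta(x,\by,\bz)=\sum_{x,y}p(x)p(y)\gamma(x,y,\bz)=1 .
\end{equation}
So by~\eqref{eq:dom} the maximum has mean at most $3\kappa$ given $\mathcal F$. By Markov's inequality it exceeds $\tau$ with probability at most $3\kappa/\tau$. If $S>\tau$, an error requires this to happen for one of the $M-1$ wrong messages.
\end{proof}

\subsection{Converse}

\begin{lemma}\label{lem:conv}
For every decoder and every $\tau>0$,
\[
1-P_e^n\le\Pr(S>\tau)+\tau/M+\sqrt{2\kappa\tau/M}.
\]
\end{lemma}

\begin{proof}
Let $A=\{\widehat m_x=m_x\}$. Once the code books are fixed, the decoder is a map $\phi$ of $z$. If message $i$ produces the output distribution $V_i$, then for any distribution $q$,
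\begin{equation}\label{eq:com}
\E\Big[1_A\,\frac{q(\bz)}{V_{m_x}(\bz)}\Big]\le\frac1M\sum_z q(z)\sum_i 1\{\phi(z)=i\}\le\frac1M .
\end{equation}
Apply this twice. Given the code books and $m_y$, take $V_i=p(\cdot|x(i),\by)$ and $q=p(\cdot|\by)$. Given only the code books, take $V_i=\frac1L\sum_j p(\cdot|x(i),y(j))$ and $q(z)=p(z)$. Averaging over the conditioning gives
\begin{equation}\label{eq:two}
\E[1_A/\beta]\le\frac1M,\qquad \E[1_A/\lambda]\le\frac1M,\qquad\text{where }\ \lambda=\frac1L\sum_{j=1}^L\gamma(\bx,y(j),\bz).
\end{equation}
The term $j=m_y$ of $\lambda$ is $\gamma/L$. Each other term has conditional mean at most $\kappa\alpha/L$, by~\eqref{eq:dom} and the identity $\sum_y p(y)\gamma(x,y,z)=\alpha(x,z)$. Thus
\begin{equation}\label{eq:key}
\E[\lambda\mid\mathcal F]\le\gamma/L+\kappa\alpha .
\end{equation}

If $S\le\tau$, then either $\beta\le\tau$ or the event $B=\{\alpha\le\tau,\ \gamma/L\le\tau\}$ occurs. By~\eqref{eq:two},
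\[
\Pr(A,\ \beta\le\tau)\le\tau\,\E[1_A/\beta]\le\tau/M .
\]
The event $B$ is determined by $\mathcal F$, so Cauchy--Schwarz, \eqref{eq:two} and~\eqref{eq:key} give
\[
\Pr(A\cap B)^2\le\E[1_A/\lambda]\ \E[1_B\lambda]\le(1+\kappa)\tau/M\le2\kappa\tau/M. \qedhere
\]
\end{proof}

\subsection{Positivity of the exponents}\label{sec:finish}

Write $C=C(R_y)$. Under $p$, the variables $\frac1n\log\alpha$, $\frac1n\log\beta$ and $\frac1n\log\gamma$ are averages of $n$ independent terms in a fixed interval $[-b,b]$. Their means are $I(X;Z)$, $I(X;Z|Y)$ and $I(X,Y;Z)$. By Hoeffding's inequality~\cite{Hoeffding}, such an average is at distance $t$ or more from its mean with probability at most $2e^{-nt^2/(2b^2)}$. By~\eqref{eq:dom}, the distribution of $(\bx,\by,\bz)$ is at most $\kappa p=2^{o(n)}p$. Since $\frac1n\log L\to R_y$, it follows that for every $\epsilon>0$,
\begin{equation}\label{eq:conc}
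\Pr\big(|\tfrac1n\log S-C|\ge\epsilon\big)\to0\quad\text{exponentially.}
\end{equation}

Take $\tau=2^{n(R_x+C)/2}$ and $\epsilon=|R_x-C|/2$. If $R_x<C$, both terms in Lemma~\ref{lem:ach} vanish exponentially, which proves (a). If $R_x>C$, all three terms in Lemma~\ref{lem:conv} vanish exponentially, which proves the first claim of (b).

In the latter case $P_e^n\ge\frac12$ for all decoders once $n$ is large. For each of the finitely many remaining $n$ we have $M\ge2$, and all the $x(i)$ coincide with positive probability. On that event every decoder fails with probability at least $\frac12$. This gives $\delta$.

Finally, the set in (c) is closed, and by (b) it contains every achievable pair. Each of its points either has $R_x=0$, where there is only one message, or is a limit of pairs covered by (a). This proves (c). \qed

\section{Discussion of time-sharing}\label{sec:ts}

Fix $P_UP_{X|U}P_{Y|U}$, with $U$ taking finitely many values, each of positive probability. A ``uniform'' time-sharing code~\cite{Chang} divides the block into segments indexed by $u$, of lengths $n_u$ with $n_u/n\to P_U(u)$. On segment $u$, every codeword is drawn as in Definition~\ref{def:code} with compositions $P_{X|U=u}$ and $P_{Y|U=u}$, independently across segments.

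\begin{theorem}
For these codes, Theorem~\ref{thm:main} holds with each mutual information in~\eqref{eq:C} conditioned on $U$, where $(U,X,Y,Z)\sim P_UP_{X|U}P_{Y|U}W$.
\end{theorem}

\begin{proof}
Let $p$ be the product distribution whose factors on segment $u$ are $P_{X|U=u}P_{Y|U=u}W$. The type class bound, applied to each segment, gives~\eqref{eq:dom} with $\kappa=2^{o(n)}$. We still have $p(x,y,z)=p(x)p(y)W^n(z|x,y)$, so Lemmas~\ref{lem:ach} and~\ref{lem:conv} are unchanged. The three averages in Section~\ref{sec:finish} still have independent bounded terms. Their means now tend to $I(X;Z|U)$, $I(X;Z|Y,U)$ and $I(X,Y;Z|U)$, and the rest of that section applies as written.
\end{proof}

The proof also covers code books with i.i.d.\ letters, for which $\kappa=1$.

\section{Future directions}

The converse concerns the average over the ensemble, and does not rule out exceptional code books outside the region. We have not optimized the exponents, and we make no claim about the limit of $P_e^n$ on the boundary. It would be of interest to settle these last two points from a refinement of Lemmas~\ref{lem:ach} and~\ref{lem:conv}, and to extend~\eqref{eq:key} to the networks of~\cite{BEK}.

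\section*{Appendix: A universal decoding rule}

This appendix is not needed for Theorem~\ref{thm:main}. It shows that part (a) also holds for a decoder that does not know $W$. Let $\hat H$ and $\hat I$ denote empirical entropy and mutual information. Following the maximum mutual information principle~\cite{CK}, also used in~\cite{Chang}, replace $\alpha,\beta,\gamma$ in the score by
\[
2^{n\hat I(x;z)},\qquad 2^{n\hat I(x;z|y)},\qquad 2^{n\hat I(x,y;z)},
\]
and call the result $\hat S$.

We use three standard facts about types~\cite[Chapter~2]{CK}. An i.i.d.\ distribution satisfies $p(v)\le2^{-n\hat H(v)}$. At most $2^{n\hat H(v|w)}$ strings have the same joint type with $w$ as $v$ does. On our alphabets there are at most $K=(n+1)^{|\mathcal X||\mathcal Y||\mathcal Z|}$ joint types. Hence, for fixed $w$,
\[
\sum_v p(v)\,2^{n\hat I(v;w)}\le\sum_v2^{-n\hat H(v|w)}\le K .
\]
Take $(v,w)$ to be $(x,z)$, $(x,(y,z))$ and $((x,y),z)$, and note that $\hat I(x;z|y)\le\hat I(x;y,z)$. Each sum in~\eqref{eq:sums} is now at most $K$, so the proof of Lemma~\ref{lem:ach} gives
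\[
P_e^n\le\Pr(\hat S\le\tau)+3\kappa KM/\tau .
\]
By~\eqref{eq:dom} and Hoeffding's inequality for the letter frequencies, the joint type of $(\bx,\by,\bz)$ lies in any fixed neighborhood of $P_XP_YW$ except with exponentially small probability. Mutual information is continuous, so~\eqref{eq:conc} holds for $\hat S$. The same choice of $\tau$ then makes $P_e^n$ vanish exponentially whenever $R_x<C(R_y)$. \qed

\end{document}
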